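# Sharp bounds for group averaging in Monte Carlo integration

Claude

*Autonomous unpublished manuscript*

**Summary.** When Monte Carlo integration is treated as estimation of an unknown base-line measure, each action of a finite group defines a submodel whose maximum likelihood estimator averages the integrands over orbits. We ask what the best action of a group of order $m$ achieves in a problem that has no symmetry. The base-line measure is assumed to be non-atomic, the draws are independent and the samplers cover the $k$ integrands. If $m\ge k$, some measurable action gives every ratio of integrals exactly from one draw, and no smaller order suffices for all problems. If $m<k$ and the importance ratios are square integrable, all asymptotic variances can be reduced simultaneously to any fraction of their original values exceeding $(k-m)/\{m(k-1)\}$. This constant is best possible. We also obtain a sharp bound that does not depend on the overlap of the samplers, and a spectral bound for infinite families of integrands. The actions depend on the problem, so the results are bench-marks for the choice of group rather than a recipe for it.

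*Keywords*: Ancillary statistic; Bridge sampling; Finite population correction; Group invariant submodel; Kernel quadrature; Normalizing constant; Variance reduction

## 1. Group averaging and the choice of group

Let $\mu$ be a measure on $\Gamma$, let $q_1,\dots,q_k$ be functions with integrals $c_r=\int q_r\,d\mu$, and suppose that the ratios $c_r/c_s$ are required. Of $n$ independent draws, $n_r$ come from $P_r(dx)=q_r(x)\mu(dx)/c_r$. Kong *et al.* (2003) regarded $\mu$ as the unknown parameter. If $\mu$ is known to be invariant under a finite group $\mathcal G$, their maximum likelihood estimator solves

$$
\hat c_r=\sum_{i=1}^n\frac{\bar q_r(x_i)}{\sum_s n_s\hat c_s^{-1}\bar q_s(x_i)},\qquad \bar q_r(x)=\operatorname*{ave}_{g\in\mathcal G}q_r(gx).\tag{1.1}
$$

Each draw now costs $m=|\mathcal G|$ evaluations of the integrands. The group need not preserve Lebesgue measure or any sampler, because Jacobians can be absorbed into the integrands.

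Averaging cannot increase the asymptotic variance, and in suitably symmetric problems it removes the variance altogether. The discussion of that paper left its value in other problems unsettled. Evans argued that a group preserving the sampler seldom repays its cost. The authors doubted that their groups were similarly limited, and Robert observed that the theory gives little help in comparing groups.

We fix an arbitrary problem and an order $m$, and optimize over the action. This question does not seem to have been considered. Section 3 shows that order $k$ is enough for exact answers on a non-atomic space. Section 4 finds the reduction in variance that can be guaranteed at each smaller order. The main tool is an inequality for sampling a finite population with non-negative weights. Section 5 applies it to infinite families, and to kernel quadrature. Related work is discussed as the results are obtained.

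## 2. Illustration

Take $\Gamma=\mathbb R$ and $q_r(x)=|x-\theta_r|^{-2}$, where $\theta_1,\dots,\theta_k$ are arbitrary points in the upper half-plane. The $P_r$ are Cauchy distributions. Let $F$ be the average of their distribution functions, and let

$$
gx=F^{-1}\{F(x)+1/k \bmod 1\}.
$$

This map has order $k$ and preserves $dF$. In general it does not permute the $P_r$. Its orbits are labelled by

$$
Z(x)=\exp\{2\pi i k F(x)\}=\prod_r\frac{x-\theta_r}{x-\bar\theta_r}.
$$

The product is bounded and analytic in the upper half-plane, so the Poisson formula gives $\int Z^l\,dP_r=Z(\theta_r)^l=0$ for all $l\ge1$. This is the familiar action of inner functions on Cauchy laws (Letac, 1977). The orbit label is therefore uniform under every $P_r$, and consequently

$$
c_r=\frac1k\sum_{l=0}^{k-1}\frac{q_r(g^lx)}{F'(g^lx)},\qquad r=1,\dots,k,
$$

for almost every $x$. One draw gives all $k$ integrals.

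The closed form is special to the Cauchy family, but the existence of such an action is not. For any five integrals satisfying the conditions below, a group of order 5 can be made exact. Groups of orders 2, 3 and 4 can be made to give efficiency factors arbitrarily close to $8/3$, $6$ and $16$, or better. Kong *et al.* (2003) obtained a factor of 8.1 at order 2 in a five-integral example that has a special symmetry.

## 3. Exact submodels

### 3.1. Problem formulation

Throughout, $\Gamma$ is a standard Borel space and $\mu$ is $\sigma$-finite and non-atomic. Each $c_r$ is finite and non-zero, and sampled functions are non-negative. The samplers cover the integrands, meaning that every $q_r$ vanishes wherever all the sampled functions vanish. Put

$$
\pi_r=n_r/n,\qquad P=\sum\pi_rP_r,\qquad p_r=dP_r/dP .
$$

Moments of functions on $\Gamma$ refer to $P$ unless otherwise indicated. The span of the $p_r$ contains the constants, because $\sum\pi_rp_r=1$.

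An *action* means a measurable action of $\mathcal G$ on $\Gamma$ that preserves the null sets of $\mu$. The average $\mu_{\mathcal G}$ of the images of $\mu$ is then invariant and equivalent to $\mu$. The integrands are re-expressed relative to $\mu_{\mathcal G}$ before equation (1.1) is used. With $\rho=dP/d\mu_{\mathcal G}$, the conditional expectation of $h$ given the orbit is

$$
h^{\mathcal G}(x)=\sum_g\rho(gx)\,h(gx)\Big/\sum_g\rho(gx).\tag{3.1}
$$

This is an average over at most $m$ points with non-negative weights. The averaged integrands are $\bar q_r=c_r\,p_r^{\mathcal G}\,\bar\rho$. We call the action *exact* if $p_r^{\mathcal G}=1$ almost surely for every $r$. Equation (1.1) then gives $\hat c\propto c$ at every sample size.

For a contrast $a$, write $h_a=\sum a_rp_r$. Perturbing $\log\mu$ in the direction $\gamma$ changes $\sum a_r\log c_r$ at the rate $E(h_a\gamma)$. The Fisher information per draw is

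$$
I(\gamma)=\sum\pi_r\operatorname{var}_{P_r}(\gamma)=\operatorname{var}(\gamma)-B(\gamma),\qquad B(\gamma)=\sum\pi_r\operatorname{cov}(p_r,\gamma)^2 .
$$

When the $p_r$ are in $L^2(P)$, define

$$
v_{\mathcal G}(a)=\sup_\gamma\ \{E(h_a\gamma)\}^2/I(\gamma),\tag{3.2}
$$

where the supremum is over invariant $\gamma\in L^2(P)$ and $0/0=0$. Write $v(a)$ for the value at the trivial group, which may be infinite. If the averaged samplers are connected, $v_{\mathcal G}(a)/n$ is the asymptotic variance of $\sum a_r\log\hat c_r$ (Gill *et al.*, 1988; Kong *et al.*, 2003, section 4). With a single sampler, $B=0$ and $v_{\mathcal G}(a)=\operatorname{var}(h_a^{\mathcal G})$.

### 3.2. Groups of order at least $k$

**Theorem 1.** *Every finite group of order $m\ge k$ has an exact action.*

*Proof.* The vector $f=(p_r-1)_{r\le k}$ has mean zero and lies in a subspace of dimension $k-1$. Call a Borel set *good* if it has positive probability and carries an action, preserving $P$-null sets, for which $f^{\mathcal G}=0$. The integral of $f$ over a good set is zero.

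It suffices to show that every set $R$ with $P(R)>0$ and $\int_Rf\,dP=0$ contains a good set. A maximal disjoint family of good sets is then countable and has total probability 1. We let $\mathcal G$ act trivially on the remainder, which we take to include the set where all the sampled functions vanish.

*Step 1: a simplex surrounding the origin.* Let $Q$ be the law of $f$ given $R$. Call $d+1$ points a *circuit* if they are affinely independent and the origin is a convex combination of them with positive weights. A circuit spans a $d$-dimensional subspace, and any $d$ of its points form a basis of that subspace.

Let $Y_0,Y_1,\dots$ be independent with law $Q$. The origin is the mean of $Q$, so it is in the relative interior of the convex hull of the support. The sequence is almost surely dense in the support, so the origin lies in the convex hull of finitely many of its terms. A minimal such set is a circuit. Hence, for some $d\le k-1$, the tuple $(Y_0,\dots,Y_d)$ is a circuit with probability $\beta>0$.

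Take an independent copy $(Y_0',\dots,Y_d')$, and form the $2^{d+1}$ tuples that have either $Y_i$ or $Y_i'$ in position $i$. By $d+1$ applications of the Cauchy–Schwarz inequality, all of them are circuits with probability at least $\beta^{2^{d+1}}$. Two circuits that differ in one position have the same span. The two independent tuples are therefore circuits with a common span, with positive probability. It follows that some fixed subspace $L$ is the span of the circuit with positive probability. Thus there is a circuit spanning $L$ whose points lie in the support of the restriction of $Q$ to $L$.

List this circuit, with repetitions, as $y_1,\dots,y_m$, so that $y_1,\dots,y_d$ is a basis of $L$. Choose positive weights with $\sum w_l=1$ and $\sum w_ly_l=0$. Use this basis to identify $L$ with $\mathbb R^d$, under the $\ell_1$ norm. Choose $\delta\in(0,1)$ with $\delta/(1-\delta)<\min w_l$. Since $P$ is non-atomic, $R$ has disjoint subsets $A_1,\dots,A_m$, of equal probability $\alpha>0$, such that $f\in L$ and $\|f-y_l\|\le\delta$ on $A_l$.

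*Step 2: matching the subsets.* Let $\phi_l:[0,\alpha]\to A_l$ be a measure-preserving isomorphism, modulo null sets, and write

$$
\int_0^s f\{\phi_l(u)\}\,du=sy_l+H_l(s).
$$

Then $H_l(0)=0$ and $H_l$ has Lipschitz constant $\delta$. Extend it to $\mathbb R$ by constants. Put $s_l=w_lt+e_l$, where $e=(e_1,\dots,e_d)$ is to be found and $e_l=0$ for $l>d$. The equation

$$
\sum_l\{s_ly_l+H_l(s_l)\}=0\tag{3.3}
$$

is equivalent to $e=-\sum_lH_l(w_lt+e_l)$. The right-hand side is a contraction in $e$, so there is a unique solution $e(t)$. It satisfies $e(0)=0$ and

$$
\|e(t)-e(t')\|\le\delta|t-t'|+\delta\|e(t)-e(t')\| .
$$

By the choice of $\delta$, each $s_l(t)$ is increasing and bi-Lipschitz.

On a short interval $[0,t_0]$, the maps $\psi_l=\phi_l\circ s_l$ are therefore isomorphisms onto disjoint subsets of $R$, and they pull $P$ back to $s_l'(t)\,dt$. Differentiation of equation (3.3) gives

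$$
\sum_l s_l'(t)\,f\{\psi_l(t)\}=0
$$

almost everywhere. Index the $m$ maps by the elements of $\mathcal G$ and define $g\psi_{g'}(t)=\psi_{gg'}(t)$. The last display says that $f^{\mathcal G}=0$, so the union of the images is good. ∎

In particular, any $k$ non-atomic distributions have an ancillary statistic that determines the observation up to $k$ possibilities. Lyapunov's theorem supplies ancillary sets (Dubins and Spanier, 1961), but does not give finite fibres. When external randomization is allowed, the decomposition into $k$-point laws with prescribed moments is classical (Winkler, 1988), and Pinelis (2009) studied the two-point case in detail. The additional requirement here is that each point belong to just one orbit. Warp bridge sampling (Meng and Schilling, 2002) can also be exact in principle, but it applies a different transformation to each integrand.

### 3.3. The order required

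Section 4.4 shows that some problems require order $k$. Order at least $k/2$ is required even in a one-parameter exponential family. Suppose that $q_r=\exp(\theta_rT)$ with distinct $\theta_r$, that the law of $T$ has infinite support, and that $k\ge2m+1$.

Given an orbit, choose $m$ distinct numbers that include all the values of $T$ on it. Some non-zero combination $\chi(t)$ of $2m+1$ of the functions $\exp(\theta_rt)$ has a double zero at each of these numbers. Such a combination has at most $2m$ real zeros, counted with multiplicity. Hence $\chi$ has constant sign and $\int\chi(T)\,d\mu\ne0$. But $\chi(T)$ vanishes on the orbit, so that orbit cannot give all the integrals exactly.

## 4. Small groups

### 4.1. A sampling inequality

For a probability vector $w$ and a vector $b$, write $\sigma_w^2(b)=\sum w_ib_i^2-(b^{\mathrm T}w)^2$. We first show that one point can be deleted from $w$, without bias, at a small cost in variance.

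**Lemma 1.** *Let $w\in\mathbb R^N$ be a probability vector with positive entries, let $u_1,\dots,u_j\in\mathbb R^N$, and suppose that $D=N-j-1\ge1$. There is a random probability vector $W$, taking finitely many values and always having a zero entry, such that $E(W)=w$, $u_l^{\mathrm T}W=u_l^{\mathrm T}w$ for each $l$, and*

$$
\operatorname{var}(b^{\mathrm T}W)\le D^{-2}\sigma_w^2(b)\qquad\text{for all }b.
$$

*Proof.* Choose $D$ functions on $\{1,\dots,N\}$ that are orthonormal in $L^2(w)$ and orthogonal to $1,u_1,\dots,u_j$. Let $e_i\in\mathbb R^D$ be their values at $i$, so that $\sum w_ie_i=0$ and $\sum w_ie_ie_i^{\mathrm T}=I_D$. The formula $W_i=w_i(1+e_i^{\mathrm T}x)$ maps

$$
K=\{x:1+e_i^{\mathrm T}x\ge0\text{ for all }i\}
$$

injectively to probability vectors that satisfy the constraints. The set $K$ is compact, the origin is an interior point, and boundary points give vectors with a zero entry. By Bessel's inequality, it suffices to find a finitely supported law on $\partial K$ with mean zero and covariance matrix $C\preceq D^{-2}I_D$.

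Suppose that there is none. The convex hull of $\{(x,xx^{\mathrm T}):x\in\partial K\}$ is compact, so it can be strictly separated from the closed convex set $\{(0,C):C\preceq D^{-2}I_D\}$. Thus, for some symmetric $A$ and some vector $\ell$,

$$
\min_{\partial K}(x^{\mathrm T}Ax+\ell^{\mathrm T}x)>\sup_{C\preceq D^{-2}I_D}\operatorname{tr}(AC).
$$

Finiteness of the supremum forces $A\succeq0$, and the supremum is then $D^{-2}\operatorname{tr}A$. Since the inequality is strict, we may take $A$ to be positive definite. Write $\ell=-2Az$, and rescale so that $\min_{\partial K}(x-z)^{\mathrm T}A(x-z)=1$. With $\zeta=z^{\mathrm T}Az$, the inequality becomes

$$
\operatorname{tr}A<D^2(1-\zeta).\tag{4.1}
$$

In particular $\zeta<1$. The open ellipsoid $(x-z)^{\mathrm T}A(x-z)<1$ contains the origin and misses $\partial K$, so it lies in $K$. Taking the infimum of $1+e_i^{\mathrm T}x$ over the ellipsoid gives

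$$
(e_i^{\mathrm T}A^{-1}e_i)^{1/2}\le1+e_i^{\mathrm T}z .
$$

On squaring and averaging with weights $w_i$, we find that

$$
\operatorname{tr}A^{-1}\le1+|z|^2\le1+\zeta\operatorname{tr}A^{-1}.
$$

Together with inequality (4.1), this gives $\operatorname{tr}A\,\operatorname{tr}A^{-1}<D^2$, which contradicts the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Let $0\le j<m<N$, let $w$ be a probability vector with at most $N$ positive entries, and let at most $j$ vectors $u_l$ be given. There is a finitely valued random probability vector $W$ with at most $m$ positive entries, such that $E(W)=w$, $u_l^{\mathrm T}W=u_l^{\mathrm T}w$ for each $l$, and*

$$
\operatorname{var}(b^{\mathrm T}W)\le\frac{N-m}{(m-j)(N-j-1)}\,\sigma_w^2(b)\qquad\text{for all }b.
$$

*Proof.* For $N'=N,N-1,\dots,m+1$ in turn, apply Lemma 1 on the support of the current vector if that support has exactly $N'$ points. Any unbiased replacement of $w$ by $W$ satisfies

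$$
E\{\sigma_W^2(b)\}=\sigma_w^2(b)-\operatorname{var}(b^{\mathrm T}W).
$$

Each step thus retains at least a fraction $1-(N'-j-1)^{-2}$ of the expected value of $\sigma^2(b)$. The fraction retained overall is at least

$$
\prod_{D=m-j}^{N-j-1}(1-D^{-2})=\frac{(m-j-1)(N-j)}{(m-j)(N-j-1)} .
$$

One minus this product is the stated constant. ∎

For $j=0$, the constant is $1/m$ times the finite population correction. Rao *et al.* (1962) attained it by random grouping when $m$ divides $N$. Lemma 2 removes the divisibility condition and permits exact constraints. A constrained martingale that moves to successively smaller faces is the basis of the cube method (Deville and Tillé, 2004), and the new ingredient here is the bound on each step. The geometry behind Lemma 1 is that of the circumradius–inradius inequality for a simplex (Klamkin and Tsintsifas, 1979).

### 4.2. From sampling schemes to group actions

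For $0\le j<m<k$, put

$$
\kappa_j=\frac{k-m}{(m-j)(k-j-1)}\le\frac1{m-j}.
$$

**Theorem 2.** *Let $\mathcal F\subset L^2(P)$ be a space of dimension at most $k$ that contains the constants, and let $\mathcal U\subset\mathcal F$ be a subspace of dimension at most $j$. For every group of order $m$ and every $\varepsilon>0$, there is an action such that*

$$
\operatorname{var}(h^{\mathcal G})\le\kappa_j\min_{u\in\mathcal U}\operatorname{var}(h-u)+\varepsilon\operatorname{var}(h)\qquad\text{for all }h\in\mathcal F.\tag{4.2}
$$

*For no $(j,m,k)$ can $\kappa_j$ be replaced by a smaller constant. If $\mu$ is Lebesgue measure on $\mathbb R^d$ with $d\ge2$, and $\mathcal G$ is cyclic, the generator may be taken to be a rotation conjugated by a $C^\infty$ diffeomorphism.*

Up to $\varepsilon$, one orbit is thus worth at least $m-j$ independent draws used with $j$ optimally fitted control variates. Sharpness is proved in Section 4.4.

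*Proof of existence.* We may suppose that $P$ has a Lebesgue density on $\mathbb R^d$. The general case is isomorphic to the uniform law on $[0,1]$, with all the cubes below taken inside that interval.

Let the components of $f$ be an orthonormal basis for the centred functions in $\mathcal F$, with the leading components spanning the centred version of $\mathcal U$. For a unit vector $\xi$, let $\xi_*$ be the result of setting those leading co-ordinates to zero. Then $\min_u\operatorname{var}(\xi^{\mathrm T}f-u)=|\xi_*|^2$.

Choose a dyadic step function $\tilde f$ with $E|f-\tilde f|^2\le\delta^2$, and put $M=\sup|\tilde f|$. Next choose a distribution $\tilde P$ whose density is a dyadic step function within $L^1$ distance $\eta$ of the density of $P$. The support of $\tilde P$ is a finite union of cubes $C_i$ on which both step functions are constant. Put $w_i=\tilde P(C_i)$.

Apply Lemma 2 twice. First use all the components of $\tilde f$ as constraints, to reduce $w$ to at most $k$ positive entries. Then use only the leading components, to reduce $k$ to $m$. The first stage contributes no variance to $Y=\sum W_i\tilde f(C_i)$, so

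$$
E(\xi^{\mathrm T}Y)^2\le\Big(\int\xi^{\mathrm T}\tilde f\,d\tilde P\Big)^2+\kappa_j\int(\xi_*^{\mathrm T}\tilde f)^2\,d\tilde P.\tag{4.3}
$$

Let the $t$th value of $W$ have probability $\alpha_t>0$. After splitting entries if necessary, write it as $m$ positive weights $w_{tg}$, indexed by $g\in\mathcal G$, each attached to one cube. Because $E(W)=w$, the cubes can be sliced into boxes $B_{tg}$, each lying in the cube attached to $w_{tg}$, with $\tilde P(B_{tg})=\alpha_tw_{tg}$. Let $\psi_{tg}$ be an orientation-preserving affine map of the unit cube onto $B_{tg}$. Let $\Delta$ be a smoothly embedded closed disc in the open unit cube, of volume at least $1-\eta$. Take any action such that

$$
g\,\psi_{tg'}(y)=\psi_{t,gg'}(y)\qquad(y\in\Delta).\tag{4.4}
$$

For example, it may be trivial off these disjoint discs.

Let $P'$ be $\tilde P$ conditioned on the union of the discs. Its $L^1$ distance from $P$ is at most $3\eta$. Under $P'$, the conditional mean of $\tilde f$ given the orbit has the law of $Y$.

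Under any distribution, the second moment of the conditional mean of a function $h$ with $|h|\le M$ is the maximum expectation of $2h\gamma-\gamma^2$ over invariant $\gamma$ with $|\gamma|\le M$. It therefore changes by at most $9M^2\eta$ on passing from $P'$ to $P$. Since conditional expectation is an $L^2$ contraction,

$$
\operatorname{var}(\xi^{\mathrm T}f^{\mathcal G})^{1/2}\le\delta+\{E(\xi^{\mathrm T}Y)^2+9M^2\eta\}^{1/2}.
$$

Let $\eta\to0$ and then $\delta\to0$. The right-hand side of inequality (4.3) tends to $\kappa_j|\xi_*|^2$ uniformly in $\xi$, which proves inequality (4.2).

For the smooth version we use the disc theorem (Palais, 1960; Hirsch, 1976, section 8.3). Consider two finite families, of equal size, of orientation-preserving smooth embeddings of the closed $d$-disc in $\mathbb R^d$, where $d\ge2$. If each family has disjoint images, some diffeomorphism of $\mathbb R^d$ carries the first family to the second, member by member.

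Let $R$ be rotation through $2\pi/m$ in a co-ordinate plane. Choose disjoint translates $\Delta+y_t$ inside an open fundamental sector for $R$. There is a diffeomorphism $\phi$ with $\phi\{R^l(y+y_t)\}=\psi_{tl}(y)$ for all $t$, $l$ and $y\in\Delta$. The action generated by $\phi R\phi^{-1}$ satisfies equation (4.4). ∎

The slicing argument is a weighted form of the antithetic variates theorem (Hammersley and Mauldon, 1956; Handscomb, 1958). Unequal weights are essential. If the action preserves $P$, as in Evans and Swartz (2000), then $1_A^{\mathcal G}$ is a multiple of $1/m$, so

$$
\frac{\operatorname{var}(1_A^{\mathcal G})}{\operatorname{var}(1_A)}\ge\frac{1/m-P(A)}{1-P(A)} .
$$

This tends to $1/m$ as $P(A)\to0$, so such groups can guarantee no gain per function evaluation. By contrast, $m\kappa_0=(k-m)/(k-1)<1$ whenever $m\ge2$.

### 4.3. Asymptotic variance for several samplers

With several samplers, averaging also increases their overlap. Write $b(a)=\sum a_r^2/\pi_r$, which is infinite if $a$ involves an unsampled integrand.

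**Theorem 3.** *Let $2\le m<k$, let $\kappa_0<\kappa<1$, and suppose that each $p_r$ is in $L^2(P)$. Every group of order $m$ has an action such that, for all non-zero contrasts $a$,*

$$
\frac1{v_{\mathcal G}(a)}\ge\frac1{\kappa\,v(a)}+\frac{1-\kappa}{\kappa\,b(a)}.\tag{4.5}
$$

*Conversely, take the uniform design $\pi_r=1/k$ and any $v\in(0,\infty]$. There is a problem with $v(a)=v$ for every pairwise contrast, in which every action of order $m$ satisfies the reverse inequality, with $\kappa_0$ in place of $\kappa$, for some pair.*

*Proof of inequality (4.5).* Apply Theorem 2 with $j=0$ and with $\mathcal F$ the span of the $p_r$. This gives $\operatorname{var}(h^{\mathcal G})\le\kappa\operatorname{var}(h)$ on $\mathcal F$. Let $\gamma$ be invariant and centred, and let $\gamma_0$ be its orthogonal projection on $\mathcal F$. Then

$$
\|\gamma_0\|^2=E(\gamma\gamma_0^{\mathcal G})\le\kappa^{1/2}\|\gamma\|\,\|\gamma_0\|,
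$$

so $\operatorname{var}(\gamma_0)\le\kappa\operatorname{var}(\gamma)$. Projection leaves $B$ and $E(h_a\gamma)$ unchanged. Hence

$$
I(\gamma)\ge\kappa^{-1}I(\gamma_0)+(\kappa^{-1}-1)B(\gamma).
$$

Normalize so that $E(h_a\gamma)=1$. Then $I(\gamma_0)\ge1/v(a)$ by definition, and $B(\gamma)\ge1/b(a)$ by the Cauchy–Schwarz inequality. Taking the infimum over $\gamma$ completes the proof. ∎

The same argument gives $B(\gamma)\le\operatorname{var}(\gamma_0)\le\kappa\operatorname{var}(\gamma)$, so that $I(\gamma)\ge(1-\kappa)\operatorname{var}(\gamma)$. The averaged samplers are therefore connected, and

$$
v_{\mathcal G}(a)\le\operatorname{var}(h_a^{\mathcal G})/(1-\kappa).\tag{4.6}
$$

For this inequality, $\mathcal F$ need only contain the sampled $p_r$.

For the uniform design, Theorem 3 determines the minimax variance of a log-ratio:

$$
\sup_{\text{problems}}\ \inf_{\text{actions}}\ \max_{\text{pairs}}\ v_{\mathcal G}=\frac{2k\kappa_0}{1-\kappa_0}=\frac{2(k-m)}{m-1}.\tag{4.7}
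$$

No overlap is assumed. In the unrestricted model, Micaletto (2026) has shown that the attainable error is governed by an effective resistance in the overlap network. For a ladder of $k$ normal densities with fixed spacing, the resulting end-to-end variance is of order $k^2/n$. Equation (4.7) shows that a single involution can bring every pair below $2k/n$, whatever the spacing.

### 4.4. Extremal problems

Partition $\Gamma$ into cells $A_1,\dots,A_k$, and put $W_i=1_{A_i}^{\mathcal G}$. By equation (3.1), $W$ is a probability vector with at most $m$ positive entries.

*Proof of the converse in Theorem 3.* Give each cell probability $1/k$, and take

$$
p_r=1+\tau(k1_{A_r}-1),\qquad0<\tau\le1 .
$$

For $\gamma$ in the span of the $p_r$, we have $B(\gamma)=\tau^2\operatorname{var}(\gamma)$. Projection on this span cannot increase $I$. Every pair therefore has $v=2k\tau^2/(1-\tau^2)$, which ranges over $(0,\infty]$.

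For any action,

$$
\sum_{r<s}(W_r-W_s)^2=k\sum W_r^2-1\ge k/m-1 .
$$

Hence some pairwise contrast has $\sigma^2=\operatorname{var}(h_a^{\mathcal G})\ge2k\kappa_0\tau^2$. For $\gamma=h_a^{\mathcal G}$, we have $E(h_a\gamma)=\sigma^2$ and $B(\gamma)\ge\sigma^4/(2k)$. Definition (3.2) now gives

$$
\frac1{v_{\mathcal G}(a)}\le\frac1{\sigma^2}-\frac1{2k}\le\frac{1-\kappa_0\tau^2}{2k\kappa_0\tau^2}=\frac1{\kappa_0v}+\frac{1-\kappa_0}{2k\kappa_0}.\qquad∎
$$

In particular, no action of order less than $k$ is exact for this problem.

*Proof of sharpness in Theorem 2.* Give the last $k-j$ cells probability $s/(k-j)$ each, and call their union $A$. Divide the remaining probability $1-s>0$ among the first $j$ cells, taking $s=1$ if $j=0$. Let $\mathcal F$ be spanned by all the cell indicators, and $\mathcal U$ by the first $j$. For $i>j$, the functions $h_i=1_{A_i}-1_A/(k-j)$ are centred, and

$$
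\sum_{i>j}\operatorname{var}(h_i)=s\Big(1-\frac1{k-j}\Big).
$$

Suppose that inequality (4.2) can be achieved for every $\varepsilon$ with a constant $\kappa'$. As $\varepsilon\to0$, each of $W_1,\dots,W_j$ converges in probability to its positive mean. With probability tending to 1, at most $m-j$ of the other entries are positive, and their sum converges to $s$. Thus

$$
\liminf_{\varepsilon\to0}\sum_{i>j}\operatorname{var}(h_i^{\mathcal G})\ge s^2\Big(\frac1{m-j}-\frac1{k-j}\Big).
$$

Comparison of the two displays gives $\kappa'\ge s\kappa_j$. Let $s\to1$. ∎

## 5. Infinite families of integrands

### 5.1. Average variance

Suppose that there are finitely many samplers, but that the integrands form a measurable family $\{q_\theta\}$. Let $\omega$ be a finite measure on pairs $(\theta,\theta')$, and put $h_{\theta\theta'}=p_\theta-p_{\theta'}$. The criterion $\int v_{\mathcal G}\,d\omega$ includes the average asymptotic variance used by Jiang and Tanner in their discussion of Kong *et al.* (2003).

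Assume that $\int\operatorname{var}(h_{\theta\theta'})\,d\omega<\infty$. The operator $\int h_{\theta\theta'}\otimes h_{\theta\theta'}\,d\omega$ on the centred functions in $L^2(P)$ then has summable eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\varphi_i$. Put $\Lambda_j=\sum_{i>j}\lambda_i$.

**Theorem 4.** *For any group of order $m\ge2$,*

$$
\inf_{\text{actions}}\int v_{\mathcal G}\,d\omega\le
\begin{cases}\displaystyle\min_{0\le j<m}\ \Lambda_j/(m-j)&\text{for one sampler},\\[2mm]
\displaystyle\min_{0\le j<m-1}\Lambda_j/(m-j-1)&\text{for any design}.\end{cases}
$$

*For every non-increasing summable sequence $\lambda_i\ge0$, there is a one-sampler problem with these eigenvalues in which every action of order $m$ has $\int v_{\mathcal G}\,d\omega\ge\Lambda_{4m}/(4m)$.*

*Proof.* Apply Theorem 2 with $\mathcal U$ spanned by $\varphi_1,\dots,\varphi_j$, and with $\mathcal F$ spanned by the sampled $p_r$ and $\varphi_1,\dots,\varphi_N$, where $N>m$. Then

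$$
\int\operatorname{var}(h_{\theta\theta'}^{\mathcal G})\,d\omega=\sum_i\lambda_i\operatorname{var}(\varphi_i^{\mathcal G})\le\frac{\Lambda_j}{m-j}+\varepsilon\Lambda_0+\Lambda_N .
$$

Letting $N\to\infty$ and $\varepsilon\to0$ gives the first bound. The second follows from inequality (4.6) with $\kappa=1/(m-j)+\varepsilon$.

For the lower bound, sample from $q_0=1$ on $[0,1]$. Let $q_i=1+\varphi_i$, where $\varphi_1,\varphi_2,\dots$ are the non-constant Walsh functions in Paley order, and give the pair $(i,0)$ weight $\lambda_i$. The functions $1,\varphi_1,\dots,\varphi_{2^t-1}$ form an orthonormal basis for the step functions on the $2^t$ dyadic intervals. An orbit meets at most $m$ of these intervals, so Parseval's identity gives

$$
\sum_{1\le i<2^t}(\varphi_i^{\mathcal G})^2\ge2^t/m-1 .
$$

Let $t_0$ be the least integer with $2^{t_0}\ge2m$. Since $\lambda_i\ge\sum_{t:\,2^t>i}(\lambda_{2^t}-\lambda_{2^{t+1}})$, we obtain

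$$
\sum_i\lambda_i\operatorname{var}(\varphi_i^{\mathcal G})\ge\frac1{2m}\sum_{t\ge t_0}2^t(\lambda_{2^t}-\lambda_{2^{t+1}})\ge\frac1{4m}\sum_{t\ge t_0}2^t\lambda_{2^t}\ge\frac{\Lambda_{4m}}{4m}.\qquad∎
$$

If $\lambda_i=O(i^{-\alpha})$ with $\alpha>1$, the average variance can be made $O(m^{-\alpha})$. Geometric decay of the eigenvalues gives geometric decay in $m$. Related tail-sum lower bounds for deterministic quadrature were given by Krieg and Vybíral (2023).

### 5.2. Kernel quadrature with non-negative weights

Let $\lambda_i$ and $\varphi_i$ now be the Mercer eigenvalues and eigenfunctions of a continuous positive definite kernel on a compact metric space, with respect to a non-atomic $P$. For $x\sim P$, formula (3.1) is an unbiased $m$-point quadrature rule whose weights are non-negative and sum to 1. Its mean-squared worst-case error over the unit ball of the reproducing kernel Hilbert space is $\sum\lambda_i\operatorname{var}(\varphi_i^{\mathcal G})$. The proof of Theorem 4 makes this at most

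$$
\min_{0\le j<m}\Lambda_j/(m-j)+\varepsilon .
$$

Here the action depends only on $P$ and the kernel, and not on the function to be integrated.

Belhadji *et al.* (2020) obtained a bound of this form with weights of unrestricted sign. For non-negative weights, the general spectral bound of Hayakawa *et al.* (2022) is a constant multiple of $\Lambda_{m-1}$. When $\lambda_i\asymp i^{-\alpha}$, that bound has order $m^{1-\alpha}$, whereas the present one has order $m^{-\alpha}$.

## 6. Conclusions

On a non-atomic space, group averaging can be effective without any symmetry in the integrands. Order $k$ suffices for exact answers. Below that order, the variance ratio that can be guaranteed is, in the limit, $1/m$ times a finite population correction. These guarantees depend on the order of the group and not on its algebraic structure. They rest on the freedom, emphasized by Kong *et al.* (2003), to use actions that do not preserve the sampler.

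The theorems establish existence and do not account for the cost of finding or evaluating an action. An exact action, like a zero-variance importance sampler, encodes the answer, and the one constructed here is only measurable. The actions of Section 4 need only step function approximations to the problem, but they depend on the design and may have very many pieces. Atomic spaces, including that of the bootstrap, are not covered. It remains to be seen how closely the bounds can be approached within a manageable family of transformations.

## References

Belhadji, A., Bardenet, R. and Chainais, P. (2020) Kernel interpolation with continuous volume sampling. In *Proc. 37th Int. Conf. Machine Learning*.

Deville, J.-C. and Tillé, Y. (2004) Efficient balanced sampling: the cube method. *Biometrika*, **91**, 893–912.

Dubins, L. E. and Spanier, E. H. (1961) How to cut a cake fairly. *Am. Math. Mthly*, **68**, 1–17.

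Evans, M. and Swartz, T. (2000) *Approximating Integrals via Monte Carlo and Deterministic Methods*. Oxford: Oxford University Press.

Gill, R., Vardi, Y. and Wellner, J. (1988) Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.*, **16**, 1069–1112.

Hammersley, J. M. and Mauldon, J. G. (1956) General principles of antithetic variates. *Proc. Camb. Phil. Soc.*, **52**, 476–481.

Handscomb, D. C. (1958) Proof of the antithetic variates theorem for $n>2$. *Proc. Camb. Phil. Soc.*, **54**, 300–301.

Hayakawa, S., Oberhauser, H. and Lyons, T. (2022) Positively weighted kernel quadrature via subsampling. *Adv. Neur. Inform. Process. Syst.*, **35**.

Hirsch, M. W. (1976) *Differential Topology*. New York: Springer.

Klamkin, M. S. and Tsintsifas, G. A. (1979) The circumradius–inradius inequality for a simplex. *Math. Mag.*, **52**, 20–22.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. (2003) A theory of statistical models for Monte Carlo integration (with discussion). *J. R. Statist. Soc.* B, **65**, 585–618.

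Krieg, D. and Vybíral, J. (2023) New lower bounds for the integration of periodic functions. *J. Fourier Anal. Appl.*, **29**, article 41.

Letac, G. (1977) Which functions preserve Cauchy laws? *Proc. Am. Math. Soc.*, **67**, 277–286.

Meng, X.-L. and Schilling, S. (2002) Warp bridge sampling. *J. Comput. Graph. Statist.*, **11**, 552–586.

Micaletto, G. (2026) Finite-sample bounds for estimating normalizing constants by classification. *Preprint arXiv:2610.17403*.

Palais, R. S. (1960) Extending diffeomorphisms. *Proc. Am. Math. Soc.*, **11**, 274–277.

Pinelis, I. (2009) Optimal two-value zero-mean disintegration of zero-mean random variables. *Electron. J. Probab.*, **14**, 663–727.

Rao, J. N. K., Hartley, H. O. and Cochran, W. G. (1962) On a simple procedure of unequal probability sampling without replacement. *J. R. Statist. Soc.* B, **24**, 482–491.

Winkler, G. (1988) Extreme points of moment sets. *Math. Oper. Res.*, **13**, 581–587.
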